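# BARRIER GEOMETRY MAKES THE CONDITION NUMBER LOGARITHMIC IN ONLINE BILEVEL LEAST SQUARES WITH BOUNDED SOLUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can the geometry of the outer step remove the inner condition number $\kappa_g$ from online bilevel optimization? We answer this for inner problems that are quadratic in $\beta\in\mathbb R^{d_2}$, have coefficients affine in $\lambda\in\mathbb R^{d_1}$, and have bounded solutions on a bounded convex domain. The outer objective is smooth and may be nonconvex. Let $N\asymp\min\{d_2,\log(2\kappa_g)\}$.

We prove that the hyperobjective is $O(N^2)$-smooth relative to every self-concordant barrier of the domain, although its Euclidean smoothness constant can be of order $\kappa_g^2$. With exact hypergradients and function variation $V\ge1$, barrier steps are $\varepsilon$-stationary in all but $O(d_1^2N^2V/\varepsilon^2)$ rounds. Stationarity is measured by the Frank–Wolfe gap, which does not depend on the geometry. This bound is optimal on the simplex for small $\varepsilon$, long horizons, $d_2\ge3$ and $\kappa_g\gtrsim d_1^2$.

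If $n$ samples estimate the inner solution with mean squared error $\sigma^2/n$, a Hessian-free version needs $O(1)$ expected samples per round and has $\widetilde O(N^4\sigma^2V/\varepsilon^4)$ nonstationary rounds, for fixed $d_1$ and $\sigma\ge1$. In the same regime, this is optimal up to powers of $\log T$. Dropping any of the three conditions on the inner problem forces polynomial dependence on $\kappa_g$ for every algorithm.

## 1 INTRODUCTION

In online bilevel optimization (OBO), a learner plays $\lambda_t\in\mathcal X$ in rounds $t=1,\dots,T$ and is evaluated on

$$F_t(\lambda)=f_t(\lambda,\beta_t^*(\lambda)),\qquad \beta_t^*(\lambda)=\arg\min_{\beta\in\mathbb R^{d_2}}g_t(\lambda,\beta).\tag{1}$$

Local regret bounds were introduced by Tarzanagh et al. (2024) and Lin et al. (2023), and extended to noisy feedback by Bohne et al. (2024) and Nazari et al. (2025). Jia et al. (2026) found the optimal deterministic rate $\Theta(1+V)$. The constants in these bounds are polynomial in $\kappa_g$. The paper *Bregman Geometry for Stochastic Online Bilevel Optimization*, cited below as [BG], asks whether a Bregman step can eliminate this dependence. Two gaps remain.

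**Gap 1: Geometry.** The bounds of [BG] lose their $\kappa_g$ factor when the mirror map is $\rho$-strongly convex with $\rho\asymp\kappa_g^3$. Their regret, however, is computed with that same map. For $\phi=\frac\rho2\|\cdot\|^2$ without constraints, the method is gradient descent and each round contributes $\|\nabla F_t\|^2/\rho^2$. The gain is then a change of units. Zhang (2024) makes a related observation for single-level problems. What is missing is a gain in a measure that the algorithm cannot rescale.

**Gap 2: Estimation.** The usual analysis of implicit differentiation multiplies inner error by $\kappa_g^2$. It therefore gives poor hypergradient bounds even when the inner solution is statistically easy to learn.

**Our contributions.** We close both gaps for least-squares inner problems with bounded solutions. This form arises in data reweighting, multi-parameter Tikhonov regularization, and the quadratic preconditioner-learning task of [BG], parametrized by the inverse preconditioner.

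1. **Smoothness in barrier geometry.** Boundedness of $\beta_t^*$ controls its derivatives up to powers of $N\asymp\min\{d_2,\log(2\kappa_g)\}$ (Theorem 3). For fixed $d_2$, the bound is independent of $\kappa_g$.
2. **Optimal oracle bounds.** We determine the minimax number of nonstationary rounds in $d_1,d_2,\kappa_g,V$ and $\varepsilon$ simultaneously. We also obtain the rate $\Theta(N\sqrt{VT})$ for Euclidean local regret on an interval when $\kappa_g\ge T$ (Theorem 4, Corollary 4.1 and Theorem 6).
3. **Hypergradients from inner solutions alone.** Interpolation amplifies inner error by only $O(N+\log T)$ in each direction. With time smoothing, this gives a nearly optimal stochastic bound for fixed $d_1$ (Theorem 5).
4. **Limits.** None of the three structural conditions can simply be removed (Proposition 7). Logistic terms are allowed under a leverage condition (Proposition 8).

| Feedback | Quantity | Upper bound | Lower bound |
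|---|---|---|---|
| Exact | $\varepsilon$-nonstationary rounds | $d_1^2N^2V/\varepsilon^2$ | same |
| Exact, $\mathcal X=[0,1]$ | Euclidean local regret | $N\sqrt{VT}$ | same |
| Sampled, fixed $d_1$ | $\varepsilon$-nonstationary rounds | $N^4\sigma^2V\log^5T/\varepsilon^4$ | $N^4\sigma^2V/\varepsilon^4$ |

**Table 1:** Orders of growth, capped at $T$, for $V,\sigma\ge1$. Theorem 6 gives the parameter ranges of the lower bounds.

Polynomial lower bounds in $\kappa_g$ are known offline, even for quadratic inner problems (Chen, Ji & Zhang, 2026). That class places no $\kappa_g$-independent bound on the inner solution, and its complexity counts inner gradient steps. We count hypergradient calls or samples.

Several tools come from other areas. Solutions of affinely parametrized coercive equations are known to be holomorphic (Cohen et al., 2011). Derivative bounds from complex growth are classical (Borwein & Erdélyi, 1995; Roytwarf & Yomdin, 1997). Balcan et al. (2022) use the rational form of regularization paths to prove generalization bounds. Our outer step follows nonconvex interior-point methods (Haeser et al., 2019).

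Section 2 gives the setting. Sections 3 and 4 treat exact and estimated hypergradients, and Section 5 establishes optimality. Proofs are in the appendices.

## 2 PRELIMINARIES

### 2.1 NOTATION AND ASSUMPTIONS

The set $\mathcal X\subset\mathbb R^{d_1}$ is compact and convex, with nonempty interior and diameter at most $2$. We write $\mathbb B$ for the Euclidean unit ball of $\mathbb R^{d_2}$. The letters $c,C$ denote positive absolute constants. The sequence $(f_t,g_t)$ is fixed in advance, and feedback on round $t$ arrives after $\lambda_t$ is played.

**Assumption A** (Outer Objective). *We have $f_t=\mathbb E_\xi f_t(\cdot\,;\xi)$. On $\mathcal X\times\mathbb B$, each sample is $C^2$, and its value, gradient and Hessian have norm at most $1$.*

**Assumption B** (Least-Squares Inner Objective). *Up to a term independent of $\beta$,*
$$g_t(\lambda,\beta)=\tfrac12\beta^\top A_t(\lambda)\beta-b_t(\lambda)^\top\beta.$$
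*The symmetric matrix $A_t$ and the vector $b_t$ are affine in $\lambda$, and $\mu_gI\preceq A_t(\lambda)\preceq\ell_{g,1}I$ on $\mathcal X$, with $\mu_g>0$.*

**Assumption C** (Bounded Solutions). *$\beta_t^*(\lambda)\in\mathbb B$ for all $t$ and $\lambda\in\mathcal X$.*

Other bounds reduce to these by rescaling $\lambda$, $\beta$ and $f_t$. Set

$$\kappa_g=\frac{\ell_{g,1}}{\mu_g},\qquad N=\min\big\{3d_2,\ \lceil\log_2(5\sqrt{\kappa_g})\rceil\big\},\qquad L=100N^2.$$

Let $V$ be an upper bound on $\sum_{t<T}\sup_{\mathcal X}|F_{t+1}-F_t|$. We place no restriction on the path variation of $\beta_t^*$.

### 2.2 BARRIER GEOMETRY

Let $\phi$ be a $\nu$-self-concordant barrier for $\mathcal X$, so $\nu\ge1$. One with $\nu=d_1$ always exists (Lee & Yue, 2021). Write $\|u\|_\lambda^2=u^\top\nabla^2\phi(\lambda)u$, with dual norm $\|\cdot\|_\lambda^*$. Call $u$ *admissible at $\lambda$* if $\lambda\pm u\in\mathcal X$.

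We use three facts about interior points $\lambda$ (Nesterov, 2004, Theorems 4.1.5, 4.1.6 and 4.2.7).

- **(B1)** If $\|u\|_\lambda\le1$, then $u$ is admissible.
- **(B2)** If $\|u\|_\lambda\le\frac12$, then $\lambda+u$ is interior and $\nabla^2\phi(\lambda+u)\preceq4\nabla^2\phi(\lambda)$.
- **(B3)** If $\delta>0$ and $\|q+\delta\nabla\phi(\lambda)\|_\lambda^*\le\delta/2$, then $\max_{x\in\mathcal X}\langle q,\lambda-x\rangle\le3\nu\delta$.

### 2.3 STATIONARITY AND LOCAL REGRET

We use the Frank–Wolfe gap and count the rounds in which it is large:

$$\mathrm{Gap}_t(\lambda)=\max_{x\in\mathcal X}\langle\nabla F_t(\lambda),\lambda-x\rangle,\qquad M_T(\varepsilon)=\#\{t\le T:\mathrm{Gap}_t(\lambda_t)>\varepsilon\}.$$

The gap is affine invariant and vanishes exactly at first-order stationary points.

Let $\mathcal G_{\mathcal X}(\lambda,q,\alpha)=(\lambda-\Pi_{\mathcal X}(\lambda-\alpha q))/\alpha$. The Euclidean bilevel local regret is
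$$BLR(T)=\sum_{t\le T}\|\mathcal G_{\mathcal X}(\lambda_t,\nabla F_t(\lambda_t),1)\|^2.$$
By the projection inequality, each term is at most $\min\{4,\mathrm{Gap}_t(\lambda_t)\}$. Hence

$$BLR(T)\le\varepsilon T+4M_T(\varepsilon).\tag{2}$$

## 3 BARRIER BILEVEL OPTIMIZATION UNDER A HYPERGRADIENT ORACLE

Fix $t$, a point $\lambda$ and an admissible $u$. For complex $z$, put
$$\Phi(z)=A_t(\lambda+zu)^{-1}b_t(\lambda+zu).$$
Because $A_t$ is symmetric, affine and positive definite on $\mathcal X$, the poles of $\Phi$ are real and lie outside $[-1,1]$. Ill-conditioning can make $\Phi$ large at complex points, but it cannot bring a pole near the origin.

**Lemma 1** (Complex Growth). *Under Assumptions B and C, $\Phi$ is holomorphic and $\|\Phi(z)\|\le2^N$ on $|z|<\frac12$.*

For an integer $m\ge1$ and $j=1,\dots,2m$, define
$$\theta_j=\frac{(2j-1)\pi}{2m},\qquad\gamma_j=\frac1{4m^2\sin^2(\theta_j/2)},\qquad s_j=\frac{\sin\theta_j}4.$$
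The weights $\gamma_j$ sum to one.

**Lemma 2** (Derivatives from Values). *Under Assumptions B and C, $\|\Phi'(0)\|\le8N$ and $\|\Phi''(0)\|\le32N^2$. Moreover, for $m\ge N$,*

$$\Big\|\Phi'(0)-4m\sum_{j=1}^{2m}(-1)^{j-1}\gamma_j\,\beta_t^*(\lambda+s_ju)\Big\|\le4m\,2^{N-m}.\tag{3}$$

**Theorem 3** (Relative Smoothness). *Under Assumptions A–C, $|u^\top\nabla^2F_t(\lambda)u|\le L$ for every admissible $u$. Consequently, on the interior of $\mathcal X$,*
$$-L\nabla^2\phi\preceq\nabla^2F_t\preceq L\nabla^2\phi.$$

This is relative smoothness in the sense of Bauschke et al. (2017) and Lu et al. (2018). The geometry depends only on $\mathcal X$, so it need not be learned from the data.

Algorithm 1 applies the variable-metric Bregman step of [BG] to $F_t+\delta\phi$, with metric $\nabla^2\phi(\lambda)$ and a normalized step length.

---
**Algorithm 1** Barrier Bilevel Optimizer

**Require:** accuracy $\varepsilon\in(0,1]$, window length $w$

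1. Set $\delta=\varepsilon/(3\nu)$, $r=\delta/(256L)$ and $\lambda=\arg\min\phi$.
2. For each successive window of $w$ rounds:
   - Play $\lambda$ throughout the window and form a hypergradient estimate $q$.
   - Set $y=q+\delta\nabla\phi(\lambda)$.
   - If $\|y\|_\lambda^*\ge\delta/4$, replace $\lambda$ by $\lambda-r\,\nabla^2\phi(\lambda)^{-1}y/\|y\|_\lambda^*$.
---

**Theorem 4** (Exact Hypergradients). *Under Assumptions A–C, Algorithm 1 with $w=1$ and $q=\nabla F_t(\lambda_t)$ satisfies*
$$M_T(\varepsilon)\le C\,\frac{\nu^2N^2(1+V)}{\varepsilon^2}.$$

Euclidean local regret is less sensitive than the gap to behavior near the boundary. For that measure, it is enough to use Theorem 3 on a slightly smaller domain.

**Corollary 4.1** (Euclidean Local Regret). *Suppose Assumptions A–C hold and $\mathcal X$ contains a ball of radius $\varrho$. Projected hypergradient descent on a suitably contracted copy of $\mathcal X$ satisfies*
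$$BLR(T)\le CN\sqrt{(1+V)T}/\varrho.$$

## 4 BARRIER BILEVEL OPTIMIZATION UNDER HYPERGRADIENT ESTIMATION

### 4.1 STOCHASTIC HYPERGRADIENT ESTIMATION

**Assumption D** (Inner Solver). *Given $\lambda\in\mathcal X$ and $n\ge1$, a solver draws $n$ fresh samples of $g_t$ and returns $\hat\beta_n(\lambda)\in\mathbb B$ with $\mathbb E\|\hat\beta_n(\lambda)-\beta_t^*(\lambda)\|^2\le\sigma^2/n$.*

The parameter $\sigma$ measures the statistical difficulty of the inner problem at a fixed $\lambda$. It may itself grow with $\kappa_g$ when there is substantial noise in flat directions. Theorem 6 shows that every learner must pay for it.

Let $J=\lceil\log_2T\rceil$ and $m=N+J$. Independently draw a vector $u$ uniformly from a $\|\cdot\|_\lambda$-orthonormal basis, an index $j$ with law $\gamma$, and an outer sample $\xi$. Formula (3) suggests the directional estimate

$$Z_n=\Big\langle\nabla f_t\big(\lambda,\hat\beta_n(\lambda);\xi\big),\ \big(u,\ 4m(-1)^{j-1}\hat\beta_n(\lambda+s_ju)\big)\Big\rangle.$$

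---
**Algorithm 2** Hypergradient Estimate in Round $t$

1. Draw $u,j,\xi$ as above and set $Z=Z_1$.
2. Select level $\ell\in\{1,\dots,J\}$ with probability $2^{-\ell}/J$, and no level with the remaining probability.
3. If level $\ell$ is selected, add $J2^\ell(Z_{2^\ell}-Z_{2^{\ell-1}})$ to $Z$.
4. Return $q_t=d_1Z\,\nabla^2\phi(\lambda)u$.
---

This uses one outer sample and five inner samples in expectation, although rare batches are large. It uses neither Hessians of $g_t$ nor derivatives of the solver.

Sampling in the barrier's unit ball follows Abernethy et al. (2008). Randomized high-order differences go back to Polyak & Tsybakov (1990). The random level is the debiasing device of Blanchet & Glynn (2015) and Asi et al. (2021).

### 4.2 TIME SMOOTHING

Split each window into $n_1=\lceil16\ln T\rceil$ groups of
$$n_0=\big\lceil Cd_1^2m^2J^2(1+\sigma^2)/\delta^2\big\rceil$$
rounds, so that $w=n_0n_1$. Average the estimates $q_t$ within each group. Around each group mean, take the smallest closed $\|\cdot\|_\lambda^*$-ball containing more than half of the means. Let $q$ be the center of the smallest of these balls. This is the median selection of Nemirovsky & Yudin (1983).

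**Theorem 5** (Sampled Feedback). *Under Assumptions A–D and for $T\ge3$, Algorithm 1 with this estimate satisfies*
$$\mathbb E\,M_T(\varepsilon)\le\frac{C\,\Gamma}{\varepsilon^4},\qquad\Gamma=d_1^2\nu^4N^4(1+\sigma^2)(1+V)\log^5T.$$

By (2), choosing $\varepsilon=\min\{1,(\Gamma/T)^{1/5}\}$ gives $\mathbb E\,BLR(T)\le C\,\Gamma^{1/5}T^{4/5}$.

## 5 OPTIMALITY AND SCOPE

**Theorem 6** (Lower Bounds). *Let $\mathcal X=\{\lambda\ge0:\sum_i\lambda_i\le1\}$, $d_2\ge3$, $\kappa_g\ge\max\{C,d_1^2\}$, $V\ge1$ and $\varepsilon\le c$. In each case below, every randomized learner incurs the stated bound on some sequence satisfying Assumptions A–C with variation at most $V$.*

*(a) Even if $(f_t,g_t)$ is revealed completely after round $t$,*
$$\mathbb E\,M_T(\varepsilon)\ge c\min\{T,\ d_1^2N^2V/\varepsilon^2\}.$$

*(b) If the learner sees $g_t$ only through samples, and draws at most $B$ per round in conditional expectation, then*
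$$\mathbb E\,M_T(\varepsilon)\ge c\min\{T,\ N^4\sigma^2V/(B\varepsilon^4)\}.$$
*The sequence also satisfies Assumption D.*

*(c) If $d_1=1$, $\kappa_g\ge T\ge C$ and $V\le T/N^2$, then with the feedback of (a),*
$$\mathbb E\,BLR(T)\ge cN\sqrt{VT}.$$

Thus no geometry can remove the remaining logarithm in high inner dimension. The three conditions on the inner problem also cannot be omitted.

**Proposition 7** (Each Condition Is Needed). *Let $\mathcal X=[0,1]$, $d_2=3$, $\kappa_g\ge C$ and $\varepsilon\le c$. Drop any one of the following: $g_t$ is quadratic in $\beta$; $g_t$ is affine in $\lambda$; Assumption C. Then, with complete feedback, every learner has*
$$\mathbb E\,M_T(\varepsilon)\ge c\min\{T,\ \kappa_g^{2/3}V/\varepsilon^2\}$$
*on some sequence with variation at most $V$ and inner condition number at most $\kappa_g$. The second and third derivatives of $g_t$ in this sequence are bounded by $C$ on $\mathcal X\times\mathbb B$.*

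The upper bounds use Assumption B only through Lemma 1, so they extend to some nonquadratic losses.

**Proposition 8** (Logistic Terms). *Add $\sum_iw_i\log(1+e^{c_i-a_i^\top\beta})$, with $w_i\ge0$, to the inner objective of Assumption B. Let $\kappa_g$ be the condition number of the sum, and retain Assumptions A and C. At $(\lambda,\beta_t^*(\lambda))$, write $H=\nabla^2_{\beta\beta}g_t$ and $y=\nabla^2_{\beta\lambda}g_t\,u$. Suppose*
$$\|a_i\|_{H^{-1}}\|y\|_{H^{-1}}\le\Theta$$
*for all $t,i,\lambda$ and admissible $u$. Then Theorems 3–5 and Corollary 4.1 hold with $N$ replaced by $(1+4\Theta)\lceil\log_2(7\sqrt{\kappa_g})\rceil$. Theorem 5 still requires Assumption D and uses rescaled interpolation nodes.*

## 6 CONCLUSION

For least-squares inner problems with bounded solutions, barrier geometry replaces powers of $\kappa_g$ by powers of $\min\{d_2,\log\kappa_g\}$, and the lower bounds identify the correct powers. These results do not bound the arithmetic cost of solving the inner problem or evaluating the barrier. The optimal dependence on $d_1$ and $\log T$ under sampled feedback remains open.

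## A PROOFS OF THE GEOMETRIC RESULTS

We use two classical facts. Both extend to vector coefficients by applying linear functionals.

*Bernstein's growth lemma.* If a polynomial of degree at most $n$ is bounded by $1$ on $[-1,1]$, it is bounded by $2^n$ inside the ellipse with foci $\pm1$ and semiaxes $5/4$ and $3/4$.

*Riesz's interpolation formula* (Riesz, 1914). We have $\sum_j\gamma_j=1$, and every trigonometric polynomial $P$ of degree at most $m$ satisfies

$$P'(\theta)=m\sum_{j=1}^{2m}(-1)^{j-1}\gamma_jP(\theta+\theta_j).\tag{4}$$

**Proof of Lemma 1.** Write $A_t(\lambda+zu)=A+zA'$ and $b_t(\lambda+zu)=b+zb'$. Since $A\pm A'\succ0$, the symmetric matrix $E=A^{-1/2}A'A^{-1/2}$ has spectrum in $(-1,1)$. Thus $\Phi$ is holomorphic on the unit disk. Let $|z|\le\frac12$.

The identity $\Phi(z)-\Phi(0)=z(A+zA')^{-1}(b'-A'\Phi(0))$, used at $z$ and at $1$, gives
$$A^{1/2}(\Phi(z)-\Phi(0))=z(I+zE)^{-1}(I+E)\,A^{1/2}(\Phi(1)-\Phi(0)).$$
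The matrix $z(I+zE)^{-1}(I+E)$ has norm at most $2$, and $\|\Phi(1)-\Phi(0)\|\le2$. Hence $\|\Phi(z)\|\le1+4\sqrt{\kappa_g}\le5\sqrt{\kappa_g}$.

By Cramer's rule, $\det(I+zE)\Phi(z)$ is a polynomial of degree at most $d_2$. It is bounded by $2^{d_2}$ on $[-1,1]$, and therefore by $4^{d_2}$ on $|z|\le\frac12$. There $|\det(I+zE)|\ge2^{-d_2}$, so $\|\Phi(z)\|\le8^{d_2}$. ∎

**Proof of Lemma 2.** Let $p$ be the Taylor polynomial of $\Phi$ of degree $m$. By Cauchy's estimate, the $k$th Taylor coefficient has norm at most $2^{N+k}$. Thus $\|\Phi-p\|\le2^{N-m}$ on $[-\frac14,\frac14]$.

Set $P(\theta)=p(\frac14\sin\theta)$. Then $\Phi'(0)=4P'(0)$ and $\Phi''(0)=16P''(0)$. Formula (4) at $\theta=0$ proves (3).

For $m=N$ we have $\sup\|P\|\le2$. Applying (4) once and twice gives $\|P'(0)\|\le2N$ and $\|P''(0)\|\le2N^2$. ∎

**Proof of Theorem 3.** An admissible $u$ has $\|u\|\le1$. With $v=(u,\Phi'(0))$, the chain rule gives
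$$|u^\top\nabla^2F_tu|=\big|v^\top\nabla^2f_t\,v+\langle\nabla_\beta f_t,\Phi''(0)\rangle\big|\le1+64N^2+32N^2\le L.$$
The matrix inequality follows from (B1). ∎

**Proof of Proposition 8.** Put $\rho=1/(2+8\Theta)$ and $\beta^*=\beta_t^*(\lambda)$. For $|z|\le\rho$, consider
$$\mathcal T_z(\beta)=\beta-H^{-1}\nabla_\beta g_t(\lambda+zu,\beta)$$
on the complex ball $\|\beta-\beta^*\|_H\le2\rho\|y\|_{H^{-1}}$.

On this ball, each logistic argument moves from its real value $x$ by some $h$ with $|h|\le2\rho\Theta\le\frac14$. The second derivative of that term is multiplied by
$$\big(\cosh(h/2)+\tanh(x/2)\sinh(h/2)\big)^{-2}.$$
The base is within $e^{1/8}-1$ of $1$, so this factor is within $\frac12$ of $1$. Also $-A\preceq A'\preceq A$ and $|z|\le\frac12$. By Cauchy–Schwarz over the summands of $H$, the Jacobian of $\mathcal T_z$ has $H$-norm at most $\frac12$.

Since $\|\mathcal T_z(\beta^*)-\beta^*\|_H=|z|\|y\|_{H^{-1}}$, the map is a contraction of the ball into itself. Its fixed point $\Phi(z)$ is a uniform limit of holomorphic iterates. For real $z$ it equals $\beta_t^*(\lambda+zu)$.

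At $z=\rho$, contraction gives $\rho\|y\|_{H^{-1}}\le\frac32\|\Phi(\rho)-\beta^*\|_H$. Hence
$$\|\Phi(z)-\beta^*\|_H\le3\|\Phi(\rho)-\beta^*\|_H,\qquad\text{so}\qquad\|\Phi(z)\|\le1+6\sqrt{\kappa_g}.$$

Lemmas 1 and 2 therefore hold in the direction $u/(1+4\Theta)$, with $\lceil\log_2(7\sqrt{\kappa_g})\rceil$ in place of $N$. Rescaling gives Theorem 3. In $Z_n$, divide the nodes $s_j$ by $1+4\Theta$ and multiply the factor $4m$ by $1+4\Theta$. The proofs in Appendix B then apply with the stated constant. ∎

## B PROOFS OF THE UPPER BOUNDS

For a complete window $I$ with played point $\lambda$, let
$$\eta=\max_{s,t\in I}\|\nabla F_s(\lambda)-\nabla F_t(\lambda)\|_\lambda^*.$$
Call its estimate $q$ *accurate* if $\|q-\nabla F_t(\lambda)\|_\lambda^*\le\delta/16+3\eta$ for every $t\in I$.

**Lemma 9.** *Under Assumptions A–C, if every estimate is accurate, then $M_T(\varepsilon)\le Cw\nu^2N^2(1+V)/\varepsilon^2$.*

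*Proof.* Set $F_{T+1}=F_T$ and $v_I=\sum_{t\in I}\sup|F_{t+1}-F_t|$, so that $\sum_Iv_I\le V$.

*Gradient drift.* For $s,t\in I$, the function $\Delta=F_s-F_t$ is bounded by $v_I$. If $\|u\|_\lambda=1$, Theorem 3 and (B2) bound its second derivative in direction $u$ by $8L$ between $\lambda-ru$ and $\lambda+ru$. Taylor expansion at $\lambda$ toward both endpoints gives
$$2r|\langle\nabla\Delta(\lambda),u\rangle|\le2v_I+8Lr^2.$$
So $\eta\le v_I/r+\delta/64$, and accuracy implies

$$\|q-\nabla F_t(\lambda)\|_\lambda^*\le\frac{7\delta}{64}+\frac{3v_I}r\qquad(t\in I).\tag{5}$$

*Windows ending in a move.* Let $\Psi=F_t+\delta\phi$, where $t$ is the first round of $I$. Its Hessian is at most $2L\nabla^2\phi$. By (B2) and (5), the move changes $\Psi$ by at most
$$-\frac{r\delta}4+\frac{7r\delta}{64}+3v_I+4Lr^2=-\frac{r\delta}8+3v_I.$$
Passing to the next window increases $\Psi$ by at most $v_I$, whether or not a move occurs. The total change is at least $-2$, because $|F_t|\le1$ and the initial point minimizes $\phi$. There are therefore at most $8(2+4V)/(r\delta)$ moves.

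*Other complete windows.* Suppose a window without a move contains a round with gap above $\varepsilon=3\nu\delta$. By (B3), that round has $\|\nabla F_t(\lambda)+\delta\nabla\phi(\lambda)\|_\lambda^*>\delta/2$, whereas $\|y\|_\lambda^*<\delta/4$. Then (5) forces $3v_I>r\delta/8$. At most $24V/(r\delta)$ windows have this property.

Add one possible incomplete window, multiply by $w$, and substitute $r\delta=\varepsilon^2/(2304\nu^2L)$. ∎

**Proof of Theorem 4.** Exact estimates are accurate, so Lemma 9 applies with $w=1$. ∎

**Proof of Corollary 4.1.** Center the ball at the origin, and let $\mathcal X_s=(1-s)\mathcal X$ with $0<s\le\frac12$. On $\mathcal X_s$, every vector of length $s\varrho$ is admissible. By Theorem 3, $F_t$ is $L_s$-smooth there, with $L_s=L/(s\varrho)^2$.

Projected descent on $\mathcal X_s$ with step $1/L_s$ decreases $F_t$ by at least $\|\mathcal G_{\mathcal X_s}\|^2/(2L_s)$. Telescoping gives
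$$\sum_t\|\mathcal G_{\mathcal X_s}(\lambda_t,\nabla F_t(\lambda_t),1/L_s)\|^2\le2L_s(2+V).$$
The norm of the gradient mapping is nonincreasing in its step parameter. So the same bound holds with parameter $1-s$.

By scaling, $\mathcal G_{\mathcal X_s}(\lambda,q,1-s)=\mathcal G_{\mathcal X}(\lambda/(1-s),q,1)$. Since $I-\Pi_{\mathcal X}$ is nonexpansive, this is within $2s$ of $\mathcal G_{\mathcal X}(\lambda,q,1)$. Hence
$$BLR(T)\le8s^2T+\frac{4L(2+V)}{s^2\varrho^2}.$$
Take $s^2=N\sqrt{(1+V)/T}/\varrho$ if this is at most $\frac14$. Otherwise the trivial bound $4T$ suffices. ∎

**Proof of Theorem 5.** We have $w\le Cd_1^2\nu^2N^2(1+\sigma^2)\log^5T/\varepsilon^2$. The claim is trivial if $w>T$, so assume $w\le T$. Condition on the history before a window.

Define $Z_\infty$ as $Z_n$ with exact inner solutions. By (3),
$$\big|\mathbb E[Z_\infty\mid u]-\langle\nabla F_t(\lambda),u\rangle\big|\le4m/T.$$
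Assumptions A and D give
$$|Z_n|\le5m,\qquad\mathbb E\big[(Z_n-Z_\infty)^2\mid u\big]\le81m^2\sigma^2/n.$$
The levels telescope, so $\mathbb E[Z\mid u]=\mathbb E[Z_{2^J}\mid u]$. Also
$$\mathbb EZ^2\le50m^2+2\sum_{\ell=1}^JJ2^\ell\,\mathbb E(Z_{2^\ell}-Z_{2^{\ell-1}})^2\le Cm^2J^2(1+\sigma^2).$$

For each basis vector $u_i$ we have $\langle\mathbb Eq_t,u_i\rangle=\mathbb E[Z\mid u=u_i]$. Furthermore, $\|q_t\|_\lambda^*=d_1|Z|$. It follows that
$$\|\mathbb Eq_t-\nabla F_t(\lambda)\|_\lambda^*\le\frac{\sqrt{d_1}\,m(4+9\sigma)}{\sqrt T},\qquad\mathbb E(\|q_t\|_\lambda^*)^2\le Cd_1^2m^2J^2(1+\sigma^2).$$

Choose the constant in $n_0$ large enough. Since $T\ge n_0$, the bias is then at most $\delta/96$. By Chebyshev's inequality, each group mean is within $\delta/96$ of its expectation with probability at least $\frac34$. The groups are independent. By Hoeffding's inequality, a strict majority have this property except with probability $e^{-n_1/8}\le T^{-2}$.

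Fix $t$ in the window. All means in this majority lie within $R=\delta/48+\eta$ of $\nabla F_t(\lambda)$. The selected ball thus has radius at most $2R$, and it contains one of them. Its center is within $3R$ of $\nabla F_t(\lambda)$, so $q$ is accurate.

All windows are accurate with probability at least $1-1/T$. Apply Lemma 9 on that event and $M_T\le T$ on its complement. ∎

## C PROOFS OF THE LOWER BOUNDS

The construction embeds Chebyshev–Markov rational functions (see Borwein & Erdélyi, 1995) in a bounded solution path.

**Lemma 10** (A Fast Solution Path). *For every integer $k\ge1$ and real $D\ge1$, there is an inner problem as in Assumption B, with parameter $x\in[0,1]$, dimension $2k+1$ and condition number at most $De^{C_0k}$, where $C_0$ is absolute. Its solution satisfies $\|\beta^*(x)\|\le\frac12$. For two fixed orthonormal vectors $e_1,e_2$,*
$$\max_{i=1,2}\Big|\frac d{dx}\langle e_i,\beta^*(x)\rangle\Big|\ge\frac{kD}{125}\qquad\text{whenever }x\le2/D.$$

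*Proof.* Let $p_j=1+(j-1)/k$ for $1\le j\le k+1$. For $n\in\{k,k+1\}$ and $y\ge0$, set
$$\vartheta_n(y)=2\sum_{j\le n}\arctan(\sqrt y/p_j),\qquad R_n(y)=\cos\vartheta_n(y).$$
Then $R_n$ is the real part of $\prod_{j\le n}(p_j+\mathrm i\sqrt y)/(p_j-\mathrm i\sqrt y)$. Partial fractions give
$$R_n(y)=(-1)^n+\langle\tau,h(y)\rangle,\qquad h_j(y)=\frac1{y+p_j^2},\qquad\tau_j=2p_j^2\prod_{l\le n,\ l\ne j}\frac{p_l+p_j}{p_l-p_j}.$$

The coefficients satisfy
$$|\tau_j|\le\frac{8(4k)^{n-1}}{(j-1)!\,(n-j)!}\le8e^{8k}.$$
Also $R_n(0)=1$, and $R_n$ has a positive zero $y_0$. Since $\|h(0)-h(y_0)\|\le\sqrt n$, we get $\|\tau\|\ge n^{-1/2}$.

Put $e=\tau/\|\tau\|$ and $S=\|\tau\|ee^\top+n^{-1/2}(I-ee^\top)$. The vector $\beta=Sh(y)$ solves
$$S^{-1}\operatorname{diag}(y+p_j^2)\,S^{-1}\beta=S^{-1}\mathbf 1.$$
It satisfies $\langle e,\beta\rangle=R_n(y)-(-1)^n$ and $\|\beta\|^2\le5$.

Take the direct sum of the two systems, divide the right side by $7$, and substitute $y=1+Dx$. Let $e_1,e_2$ be the two vectors $e$. The solution has norm at most $\sqrt{10}/7<\frac12$. The eigenvalues of both matrices $S$ lie in $[(k+1)^{-1/2},\,8\sqrt{k+1}\,e^{8k}]$, and $y+p_j^2\in[2,D+5]$. This proves the condition number bound.

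If $x\le2/D$, then $y\in[1,3]$. On that interval,
$$\vartheta_n'(y)=\sum_{j\le n}\frac{p_j}{\sqrt y\,(p_j^2+y)}\ge\frac k7,\qquad\sin(\vartheta_{k+1}-\vartheta_k)=\frac{4\sqrt y}{4+y}\ge\frac45.$$
So one of $|\sin\vartheta_k|$ and $|\sin\vartheta_{k+1}|$ is at least $\frac25$. The corresponding derivative has size at least $\frac25\cdot\frac k7\cdot\frac D7\ge kD/125$. ∎

**Random phases.** Consider any inner problem with $\|\beta^*(x)\|\le\frac12$, and let $0<a\le\frac1{20}$. Translate it in $\beta$ by $\omega_1e_1+\omega_2e_2$, with $\omega$ uniform on $[0,2\pi a]^2$. Translation preserves Assumption B, and the solution stays in $\mathbb B$.

The outer objective $f(\beta)=a^2\sum_{i=1}^2\cos(\langle e_i,\beta\rangle/a)$ satisfies Assumption A. It gives
$$F^\omega(x)=a^2\sum_{i=1}^2\cos\frac{\langle e_i,\beta^*(x)\rangle+\omega_i}a,\qquad|F^\omega|\le2a^2.$$

Suppose one of the two functions $\langle e_i,\beta^*\rangle$ has derivative of size at least $K$ at $x$. The derivative of $F^\omega$ is a sum of two independent symmetric terms. One is at least $aK/2$ with probability at least $\frac13$, and the other is nonnegative with probability at least $\frac12$. Hence

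$$\Pr\big[(F^\omega)'(x)\ge aK/2\big]=\Pr\big[(F^\omega)'(x)\le-aK/2\big]\ge\tfrac16.\tag{6}$$

On the simplex, a function of the single coordinate $x=\lambda_i$ has gap $\max\{xF'(x),-(1-x)F'(x)\}$. One of $x$ and $1-x$ is at least $\frac12$. Therefore, for $a=5\varepsilon/K$,

$$\Pr[\mathrm{Gap}>\varepsilon]\ge\tfrac16.\tag{7}$$

**Proof of Theorem 6.** Take
$$k=\min\Big\{\Big\lfloor\frac{d_2-1}2\Big\rfloor,\ \Big\lfloor\frac{\ln\kappa_g}{2C_0}\Big\rfloor\Big\}\asymp N.$$
For $D\le\sqrt{\kappa_g}$, Lemma 10 gives condition number at most $\kappa_g$. Pad to dimension $d_2$ with coordinates whose solution is zero and whose curvature lies in the existing range. Each bound below holds on average over a random sequence, and hence for some fixed sequence.

*(a)* Let $D=d_1$, $K=kd_1/125$ and $a=5\varepsilon/K$. In each of the first $n=\min\{T,1+\lfloor V/(4a^2)\rfloor\}$ rounds, draw a fresh phase $\omega$ and a uniform coordinate $i$, and use $F^\omega(\lambda_i)$. Afterwards keep the problem fixed. The variation is at most $4a^2(n-1)\le V$.

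At least half the coordinates of any point of the simplex are at most $2/d_1$. By (7), each of these $n$ rounds has gap above $\varepsilon$ with probability at least $\frac1{12}$. This proves (a).

*(b)* Let $D=1$, $K=k/125$ and $a=5\varepsilon/K$, and always use the first coordinate. Now (7) holds at every point.

An inner sample is the problem translated by $\zeta_1e_1+\zeta_2e_2$, where $\zeta\sim\mathcal N(\omega,\frac{\sigma^2}2I_2)$. Its expectation is the problem translated by $\omega$, up to a term independent of $\beta$. Minimizing the sample average and projecting onto $\mathbb B$ verifies Assumption D.

Keep $\omega$ fixed on blocks of length $w=1+\lfloor c\sigma^2/(Ba^2)\rfloor$. Draw it independently for each of the first $1+\lfloor V/(4a^2)\rfloor$ blocks, and then stop changing it.

Fix a round in one of these blocks and condition on all earlier blocks. Let $P_\omega$ be the law of the learner's history up to its play in that round. The chain rule for relative entropy gives
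$$\mathrm{KL}(P_0\,\|\,P_\omega)\le B(w-1)\|\omega\|^2/\sigma^2\le\tfrac1{72}$$
for small $c$. By Pinsker's inequality, the total variation distance is at most $\frac1{12}$.

A play drawn from $P_0$ is independent of $\omega$, so (7) applies to it. The actual play therefore has gap above $\varepsilon$ with probability at least $\frac1{12}$. Summing gives
$$\mathbb EM_T(\varepsilon)\ge\tfrac1{12}\min\{T,\ wV/(4a^2)\},$$
which proves (b).

*(c)* For a large constant $C_1$, set
$$n=2\big\lceil C_1\sqrt{T/V}/k\big\rceil,\qquad D=\sqrt n,\qquad K=kD/125,\qquad a=2/K.$$
The hypotheses ensure $4\le n\le T\le\kappa_g$, $a\le\frac1{20}$ and $n\asymp\sqrt{T/V}/N$.

Use $F_t(\lambda)=\lambda/2$, except that $F^\omega$ is added in one uniformly random round $t^*$ of each complete block of $n$ rounds. Draw $(t^*,\omega)$ independently for each block. Assumption A still holds, and the variation is at most $4a^2T/n\le V$.

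Consider a position $t\le n/2$ within a block. Let $x_t$ be the learner's play there if the block's perturbation has not yet occurred. It is independent of $(t^*,\omega)$.

- If $x_t>n^{-1/2}$, the round costs at least $1/n$ on the event $t^*>t$. That event has probability at least $\frac12$.
- If $x_t\le n^{-1/2}$, then by (6), with probability at least $1/(6n)$ we have $t^*=t$ and $F_t'(x_t)\le-\frac12$. The round then costs at least $\frac14$.

Each block thus costs at least $\frac1{48}$ in expectation. Hence $\mathbb E\,BLR(T)\ge\lfloor T/n\rfloor/48\ge cN\sqrt{VT}$. ∎

**Proof of Proposition 7.** Let $K=(\kappa_g/3)^{1/3}$. Fix a smooth compactly supported function $\chi$ with $\chi(x)=x$ on $[-1,1]$. For a small absolute constant $c_0>0$, define
$$W(x,\beta_1,\beta_2)=\tfrac12(\beta_1^2+\beta_2^2)-c_0\big(\chi(\beta_1)\cos Kx+\chi(\beta_2)\sin Kx\big).$$

*Not quadratic in $\beta$.* Take
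$$g=\tfrac12\beta_0^2-\tfrac14\lambda\beta_0+K^{-3}W(\beta_0,\beta_1,\beta_2),$$
which is affine in $\lambda$. With $H=\operatorname{diag}(1,K^{-3},K^{-3})$, every entry of $H^{-1/2}\nabla^2_{\beta\beta}g\,H^{-1/2}-I$ is $O(c_0)$. Thus $\frac12H\preceq\nabla^2_{\beta\beta}g\preceq\frac32H$. Substitution shows that
$$\beta^*(\lambda)=\big(\lambda/4,\ c_0\cos(K\lambda/4),\ c_0\sin(K\lambda/4)\big).$$
This has norm at most $\frac12$. At every point, one of its last two coordinates has derivative of size at least $c_0K/6$.

*Not affine in $\lambda$.* In the same formula for $g$, replace the first argument of $W$ by $\lambda/4$ and replace $\chi$ by the identity. The objective is now quadratic in $\beta$ and has the same solution.

*Without Assumption C.* Take $g=\|\beta\|^2/(2\kappa_g)-\lambda\beta_1$, whose Hessian lies between $I/\kappa_g$ and $I$. Then $\beta_1^*=\kappa_g\lambda$. The cosine outer objective satisfies the bounds of Assumption A on the whole space.

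In all three cases, the second and third derivatives are bounded as claimed, also after translation by $\omega$. Use fresh phases as in Theorem 6(a), with $a\asymp\varepsilon/K$. Inequality (7) gives $\mathbb EM_T(\varepsilon)\ge c\min\{T,K^2V/\varepsilon^2\}$. ∎
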